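# Limits to species tree inference from site patterns under mixtures of coalescent mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman, Long, and Rhodes showed that log-det distances identify the rooted topology of an ultrametric species tree under the multispecies coalescent with any finite mixture of time-reversible substitution processes. We ask how much more the full site pattern distribution identifies in this model, with one lineage per taxon and no bound on the number of classes. Suppose some taxa share a sampling time, each remaining taxon has a sampling time of its own, and speciation times differ from these and from one another. We prove that a feature of the species tree and its populations is identifiable exactly when it is determined by the rooted triples containing at least two contemporaneous taxa. Log-det distances recover these triples. For four DNA sequences, with constant rates, a constant population size, and distinct path lengths, we also find the exact set of branch lengths for which the unrooted topology is determined under every mixture.

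## 1. Introduction

This work shows that the log-det theorem of Allman, Long, and Rhodes [2] reaches the limit of what site patterns identify in their model. That model, the mixture of coalescent mixtures, allows changing population sizes and any finite number of general time-reversible (GTR) classes with time-dependent rates. On an ultrametric species tree with distinct speciation times, we prove that the joint distribution of bases at all taxa identifies no feature of the tree or its populations beyond the rooted topology. For instance, a tree with almost no incomplete lineage sorting shares an open set of distributions with the same tree under arbitrarily strong lineage sorting.

We also find what survives when ultrametricity is relaxed, assuming one group of taxa is contemporaneous and all other taxa have distinct ages. Log-det distances still give the rooted tree on that group, and the edge of it to which each other taxon attaches. No method based on site pattern frequencies identifies more (Theorem 8). If no two taxa are contemporaneous, a single open set of distributions arises on every rooted topology (Theorem 7).

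The distributions from one species tree form a convex set, so our task is to show that several convex sets overlap. We study classes in which all bases but one are rare. As the substitution rate grows, suitable coordinates of the pattern distribution decay exponentially. The exponents are weighted lengths of subtrees of the species tree, and do not depend on population sizes. Species trees that put these exponents in the same order cannot be separated by a hyperplane.

Several positive results form the background. Dasarathy, Nowak, and Roch [6] proved consistency of a distance method under a Jukes–Cantor coalescent mixture. Chifman and Kubatko [5] obtained generic identifiability of the unrooted tree from symmetries of site patterns. This was extended to clockless trees in [10], and the symmetries were studied for their own sake in [3]. CASTER [16] allows rate heterogeneity without a clock, for submodels of GTR. For the model considered here, log-det distances also identify most topological features of ultrametric level-1 networks [1]. Under a single Jukes–Cantor process, site patterns identify speciation times [9], so one might have hoped to recover some numerical parameters from mixtures too.

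The closest negative result is that of Steel, Székely, and Hendy [14]. With no coalescent process, they showed that all topologies can give the same distribution under a symmetric substitution model with unknown rates across sites. We take from them the idea of matching the order of exponents. The duality between overlapping mixtures and linear tests is due to Štefankovič and Vigoda [15]. Other ambiguities on a single gene tree concern topologies [11], divergence times [7], and pairwise comparisons [4, 13]. Our results allow arbitrary population functions and any number of taxa and bases, and they match a positive result exactly.

Identifiability is meant here, as in [2], to hold for all parameter values. We do not claim that every distribution is ambiguous, and our mixtures may need many classes.

Section 2 gives definitions and the positive result. Section 3 contains the convexity argument, and Section 4 computes the exponents. The main theorems are in Section 5. Section 6 treats four taxa with unknown leaf ages, constant rates, and a constant population size. Section 7 discusses what remains open.

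## 2. Definitions and basic lemmas

### 2.1. Species trees and the coalescent process

Let $X$ be a set of $n\ge3$ taxa. A *dated tree* on $X$ is a rooted phylogenetic tree whose vertices have ages $t_v\ge 0$, strictly increasing toward the root. We write $h_x$ for the age of leaf $x$. Every rooted metric tree can be dated, so unequal leaf ages may represent either ancient samples or unequal numbers of generations since the root.

A *species parameter* $\theta$ consists of a binary dated tree with topology $\sigma$, and a population function $N_e$ for each edge, including an infinite edge above the root. As in [2], $N_e$ is positive and bounded, and $1/N_e$ is locally integrable. One lineage starts at each leaf, and two lineages in edge $e$ coalesce at rate $1/N_e(t)$. The resulting gene tree is binary and has three properties.

- **(C1)** Any two lineages coalesce, but not before the age of the most recent common ancestor (MRCA) of their taxa.
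- **(C2)** For each $\eta>0$, with positive probability every pair coalesces within time $\eta$ of that age.
- **(C3)** If $h_x=h_y$ and $\{x,y\}$ is a cherry of an induced tree $\sigma|_Z$, then exchanging $x$ and $y$ preserves the distribution of the gene tree restricted to $Z$.

Through Section 5 the leaf ages are fixed, and satisfy the following assumption.

> The taxa in a nonempty set $E\subseteq X$ have a common age. Every other taxon has an age shared with no other taxon.

We call taxa in $E$ *extant* and the rest *ancient*, although the common age need not be the smallest. The ultrametric case is $E=X$, and the case of all ages distinct is $|E|=1$. Let $\Theta$ be the set of species parameters with these leaf ages whose speciation times differ from one another and from the leaf ages.

The *skeleton* of $\sigma$ is the set of its rooted triples that contain at least two extant taxa. Rooted triples determine rooted trees [12]. Thus knowing the skeleton amounts to knowing $\sigma|_E$ and the edge of $\sigma|_E$, possibly the one above its root, to which each ancient taxon attaches.

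Call an internal vertex *major* if it is the MRCA of two extant taxa, and *minor* otherwise. Contracting all edges between two minor vertices gives a tree $\sigma^\circ$, which depends only on the skeleton. Major vertices remain binary in $\sigma^\circ$. The children of any other internal vertex of $\sigma^\circ$ are some ancient leaves and one further vertex.

### 2.2. Mixtures of coalescent mixtures

There are $k\ge2$ bases, denoted $0,1,\dots,r$ with $r=k-1$. A *class* consists of a GTR rate matrix $Q\ne0$ with positive stationary distribution $\pi$, and a positive, locally integrable rate function $\mu$. Substitutions occur on the gene tree at rate $\mu(t)Q$, with $\pi$ at the root. We put $s(t)=\int_0^t\mu$.

Averaging over gene trees gives the site pattern distribution of a class. The model $\mathcal M(\theta)$ is the set of finite convex combinations of these distributions.

A function $f$ on $\Theta$ is *identifiable from site patterns* if $f(\theta)=f(\theta')$ whenever $\mathcal M(\theta)$ and $\mathcal M(\theta')$ intersect. It is *identifiable from log-det distances* if $f(\theta)=f(\theta')$ whenever the two sets contain distributions with the same log-det distances.

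### 2.3. Log-det distance

Let $F_{xy}$ be the joint distribution of bases at $x$ and $y$, and $g_x$ the product of the base frequencies at $x$. The log-det distance is
$$d_{LD}(x,y)=-\tfrac1k\left(\ln|\det F_{xy}|-\tfrac12\ln(g_xg_y)\right).$$
In our model $g_x$ is the same for all taxa.

For one class, reversibility gives $\operatorname{diag}(\pi)e^{Qt}=\sum_i e^{-\nu_it}v_iv_i^T$. Here the $v_i$ form a basis of $\mathbb R^k$, and the $\nu_i\ge0$ are not all zero. If $T_{xy}$ is the coalescence time of $x$ and $y$, the class therefore has
$$F_{xy}=\sum_i \mathbb E\left[e^{-\nu_i(2s(T_{xy})-s(h_x)-s(h_y))}\right]v_iv_i^T. \tag{1}$$
We use the determinant inequality of [2, Section 3]: if $F'$ is positive definite and $F-F'$ is positive semidefinite and nonzero, then $\det F>\det F'$. The next lemma follows the argument of [2], noting that only two of the three taxa need be contemporaneous.

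**Lemma 1.** *The skeleton is identifiable from log-det distances.*

*Proof.* Let $x,y\in E$, and let $z$ be any third taxon. If $\sigma$ displays $xy|z$, then $d_{LD}(x,z)=d_{LD}(y,z)$ by (C3).

Suppose $\sigma$ displays $xz|y$. Then $T_{yz}$ is distributed as $T_{xz}$ conditioned on exceeding the age of the MRCA of all three taxa. This event has probability strictly between 0 and 1. Since $h_x=h_y$, equation (1) shows that $F_{xz}-F_{yz}$ is positive semidefinite and nonzero for each class, and hence for the mixture. Thus $d_{LD}(x,z)<d_{LD}(y,z)$. The remaining triple gives the opposite inequality. ∎

### 2.4. Symmetries of pattern frequencies

Let $W$ be the space of real $k\times\dots\times k$ tensors $P$, with one index per taxon, whose marginalization to $Z\subseteq X$ is symmetric in $x,y$ whenever

- $Z=\{x,y\}$, or
- $x,y\in E$ form a cherry of $\sigma|_Z$.

For $E=X$ these are the symmetries of [3, 5]. The space $W$ depends only on the skeleton. It contains $\mathcal M(\theta)$, by reversibility and (C3).

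Let $\varphi_0=1$, and let $\varphi_1,\dots,\varphi_r$ be a basis of the functions on bases that vanish at $0$. A *labeling* is a map $\omega:X\to\{0,\dots,r\}$, with support $A(\omega)=\{x:\omega_x\ne0\}$. The numbers
$$\hat P(\omega)=\sum_{m}P(m)\prod_{x\in X}\varphi_{\omega_x}(m_x),$$
with the sum over site patterns $m$, are linear coordinates for $P$.

A *move* exchanges the labels of two taxa $x,y$. It is allowed if $A(\omega)\subseteq\{x,y\}$, or if $x,y\in E$ and $\sigma$ displays $xy|z$ for all other $z\in A(\omega)$. Labelings joined by a sequence of moves are *equivalent*.

Whether a move is allowed depends only on the support. So for each skeleton we may fix one *representative* of each equivalence class, in such a way that representatives whose supports are related by moves have the same support.

**Lemma 2.** *The functionals $\hat P(\omega)$, for representatives $\omega$, form a basis of $W^*$. The span of those with a given support $A$ does not depend on $\varphi_1,\dots,\varphi_r$ when $|A|\le2$, and neither does the span of all those with $|A|\geq3$.*

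*Proof.* The marginalization to $Z$ is symmetric in $x,y$ exactly when exchanging $\omega_x,\omega_y$ preserves $\hat P(\omega)$ for all $\omega$ supported in $Z$. Hence $P\in W$ exactly when $\hat P$ is constant on equivalence classes.

A change of basis combines only labelings with the same support. Moves preserve the size of the support, and any labeling with the same support as a representative has its own representative on that support. This gives the second claim. ∎

## 3. A convexity lemma

The next lemma combines the duality of [15] with the ordering idea of [14], in a form that applies to several trees at once.

**Lemma 3.**

*(a) Let $C_1,\dots,C_J$ be nonempty convex cones in a finite-dimensional real vector space. Call a linear functional admissible if it is nonnegative on at least one $C_j$. Suppose finitely many admissible functionals can sum to zero only if all are zero. Then the interiors of the $C_j$ have a common point.*

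*(b) Let $f_1,\dots,f_D$ be positive functions with $\alpha^{-1}\ln f_i(\alpha)\to-\kappa_i$ as $\alpha\to\infty$, where $\kappa_1<\dots<\kappa_D$. If $\sum_i a_if_i(\alpha)\ge0$ for all $\alpha>0$, then $a=0$ or the first nonzero entry of $a$ is positive.*

*Proof.* (a) The admissible functionals of norm 1 form a compact set, whose convex hull omits 0 by hypothesis. So there is a point $P$ at which they are all positive. If $P$ were not interior to $C_j$, some nonzero functional $\psi$ would satisfy $\psi(P)\le\psi(c)$ for all $c\in C_j$. Since $C_j$ is a cone, $\psi$ would be admissible with $\psi(P)\le0$, a contradiction.

(b) Divide by the first $f_i$ with $a_i\ne0$, and let $\alpha\to\infty$. ∎

Call a vector as in (b) *lexicographically nonnegative*. Finitely many such vectors sum to zero only if all are zero.

## 4. Expected pattern frequencies when all bases but one are rare

We first construct the rate matrices. Fix an $r\times r$ orthogonal matrix $O$ whose first row and first column have all entries $1/\sqrt r$. For $r>1$, the reflection exchanging $e_1$ and $(1,\dots,1)/\sqrt r$ will do. Given a positive vector $\varepsilon\in\mathbb R^r$, define, for $1\le i,j,l,m\le r$,
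$$\varphi_i(0)=0,\qquad \varphi_i(m)=\frac{O_{mi}}{\sqrt{\varepsilon_m}},\qquad c_{ijl}=\sum_{m=1}^r\varepsilon_m\varphi_i(m)\varphi_j(m)\varphi_l(m).$$
The $\varphi_i$ are orthonormal for the weights $\varepsilon_m$. The term $m=1$ of $c_{ijl}$ is $r^{-3/2}\varepsilon_1^{-1/2}$. So all $c_{ijl}$ are positive if $\varepsilon=(\varepsilon_1,1,\dots,1)$ with $\varepsilon_1$ small.

Given $\lambda_1=1$ and $\lambda=(\lambda_2,\dots,\lambda_r)$, define the $r\times r$ matrix
$$K(m,m')=-\sum_{i=1}^r\lambda_i\varphi_i(m)\varphi_i(m')\varepsilon_{m'}.$$
If $\lambda_2=\dots=\lambda_r=1+\eta$, then $K$ is $-(1+\eta)I$ plus $\eta$ times the positive matrix with entries $\varphi_1(m)\varphi_1(m')\varepsilon_{m'}$. For small $\eta>0$ its off-diagonal entries are positive and its row sums are negative.

By continuity there are nonempty open sets $U$ and $\Lambda$ such that, for all $\varepsilon\in U$ and $\lambda\in\Lambda$:

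- all $c_{ijl}$ are positive, and $1\le\lambda_i\le1+1/n$;
- $K$ has positive off-diagonal entries and negative row sums, denoted $-\gamma_m$.

When $r=1$, $\Lambda$ is a single point.

For $\delta\geq0$, extend $K$ to a $k\times k$ rate matrix $Q^\delta$ by setting
$$Q^\delta(m,0)=\gamma_m,\qquad Q^\delta(0,m)=\delta\varepsilon_m\gamma_m.$$
For $\delta>0$ this matrix has positive off-diagonal entries, and is reversible with stationary distribution proportional to $(1,\delta\varepsilon)$.

Next we define the exponents. Let $T$ be a dated tree and $A\subseteq X$ with $|A|\ge2$. Let $L_T(A)$ be the total length of the unrooted tree induced on $A$, and $\tau_T(x,A)$ the length of its pendant edge at $x$. When $|A|=2$ we set $\tau_T(x,A)=L_T(A)/2$.

Both quantities are continuous functions of the path lengths $d_T(x,y)$. Indeed, $2L_T(A)$ is the length of a shortest cyclic tour of $A$, and for $|A|\ge3$,
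$$\tau_T(x,A)=\tfrac12\min_{y\ne z\in A\setminus\{x\}}\big(d_T(x,y)+d_T(x,z)-d_T(y,z)\big). \tag{2}$$

Call a labeling *active* if its support has at least three taxa, or has two taxa with equal labels. For an active $\omega$ with support $A$, put
$$\kappa_T(\omega)=L_T(A)+\sum_{x\in A}(\lambda_{\omega_x}-1)\,\tau_T(x,A)>0.$$

**Lemma 4.** *Fix $\varepsilon\in U$, $\lambda\in\Lambda$, a rate function $\mu$, and a distribution of binary gene trees satisfying (C1) and (C2). Let $S$ be the species tree with each age $t$ replaced by $s(t)$. Let $P^{\alpha,\delta}$ be the pattern distribution of the class $(\alpha Q^\delta,\mu)$. Then for each $\omega$ with nonempty support $A$, the limit*
$$q_\omega(\alpha)=\lim_{\delta\to0}\delta^{-1}\hat P^{\alpha,\delta}(\omega)$$
*exists. It is zero if $|A|=2$ and $\omega$ is not active. If $\omega$ is active, it is positive and*
$$\lim_{\alpha\to\infty}\alpha^{-1}\ln q_\omega(\alpha)=-\kappa_S(\omega).$$

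*Proof.* Measure all times on the scale $s$. If $A=\{x\}$, the limit is $\sum_m\varepsilon_m\varphi_{\omega_x}(m)$, so assume $|A|\ge2$.

Condition on the gene tree $G$, restricted to $A$. By reversibility we may root it at a leaf $x\in A$. Only nonzero bases at $x$ contribute, and base $m$ has probability $\delta\varepsilon_m/(1+O(\delta))$. Thus the conditional value of $\delta^{-1}\hat P(\omega)$ is bounded uniformly in $G$ and $\delta$, and we may take the limit before averaging over $G$.

Base 0 is absorbing for $Q^0$, and $\varphi_i(0)=0$ for $i\ge1$. In the limit, therefore, only histories with a nonzero base at every vertex contribute. On an edge of length $l$ their transition weights are
$$e^{\alpha lK}(m,m')=\sum_{i=1}^r e^{-\alpha\lambda_il}\varphi_i(m)\varphi_i(m')\varepsilon_{m'}.$$
Each vertex carries exactly one factor from $\varepsilon$. Summing over the base at each vertex, and using orthonormality at the leaves, gives the conditional limit
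$$\sum_\xi\ \prod_v c_{\xi(v)}\ \exp\Big(-\alpha\sum_e\lambda_{\xi_e}l_e\Big). \tag{3}$$
Here $\xi$ ranges over labelings of the edges by $1,\dots,r$ that agree with $\omega$ on pendant edges. The product is over internal vertices, and $\xi(v)$ is the triple of labels at $v$.

If $|A|=2$ and the labels differ, the sum is empty. Otherwise all its terms are positive. The smallest exponent is $\kappa_G(\omega)$, obtained by labeling all internal edges 1. Hence $q_\omega(\alpha)$ lies between two positive constant multiples of $\mathbb E\,e^{-\alpha\kappa_G(\omega)}$. It remains to show that the essential infimum of $\kappa_G(\omega)$ is $\kappa_S(\omega)$. By (C2) and continuity it is no larger.

For the reverse inequality, put $\Delta=L_G(A)-L_S(A)$. The length of an induced tree is the integral over time of the number of its edges present. By (C1), $G|_A$ always has at least as many edges present as $S|_A$. It has at least one more between the MRCA of any $x,y\in A$ and their coalescence. Thus
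$$0\le d_G(x,y)-d_S(x,y)\le2\Delta.$$
This gives $\tau_G(x,A)\ge\tau_S(x,A)-\Delta$, by (2) if $|A|\geq 3$ and directly if $|A|=2$. Since $0\le\lambda_i-1\le1/n$,
$$\kappa_G(\omega)\ge\kappa_S(\omega)+\Delta-|A|\Delta/n\ge\kappa_S(\omega).\qquad∎$$

To apply Lemma 3 we need distinct exponents. Call a dating of $\sigma$ or $\sigma^\circ$ *generic* if the extant leaves share an age, no other ages coincide, and the gaps between consecutive distinct ages are linearly independent over $\mathbb Q$.

**Lemma 5.** *Let $S$ be a generic dating of $\sigma$ or of $\sigma^\circ$. For some $\lambda\in\Lambda$, the numbers $\kappa_S(\omega)$ for active representatives $\omega$ are all distinct.*

*Proof.* For $i\ge2$ let $B_i(\omega)=\sum_{x:\,\omega_x=i}\tau_S(x,A)$, so that
$$\kappa_S(\omega)=L_S(A)+\sum_{i\ge2}(\lambda_i-1)B_i(\omega).$$
We show that the vector $(L_S(A),B_2,\dots,B_r)$ determines an active $\omega$ up to equivalence. Then any $\lambda\in\Lambda$ outside finitely many hyperplanes will do.

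Each entry of this vector is an integer combination of the distinct ages, with coefficients summing to zero. By genericity its value determines those coefficients.

*The support.* Let $V$ be the set of internal vertices of the rooted tree $S|_A$. Let $\rho$ be its root, and $n_v$ the number of children of $v$ in $S|_A$. Then
$$L_S(A)=t_\rho+\sum_{v\in V}(n_v-1)t_v-\sum_{x\in A}h_x.$$
So $L_S(A)$ determines the ancient members of $A$, the set $V$, its oldest element $\rho$, and all $n_v$.

It also determines which children in $S$ of each $v\in V$ lead to members of $A$. If $v$ is binary, both do. Otherwise all children but one are ancient leaves, and $n_v$ decides the remaining one.

Now suppose $L_S(A)=L_S(A')$. Each $x\in A$ is the only member of $A$ in the subtree at some child $u$ of a vertex of $V$. That subtree meets $A'$ and contains no vertex of $V$, so it contains exactly one $x'\in A'$. If either of $x,x'$ is ancient, then $x=x'$. If $x\ne x'$, both are extant and $\sigma$ displays $xx'|z$ for every other $z\in A$. A move then carries the label of $x$ to $x'$ without changing the vector. These subtrees are disjoint, so after a sequence of moves we may assume $A=A'$.

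*The labels.* If $|A|=2$, the common label is the $i$ with $B_i\ne0$, or is 1 if there is no such $i$.

If $|A|\ge3$, then $\tau_S(x,A)=t_v-h_x$, where $v$ is the parent of $x$ in $S|_A$, with one possible exception. When $\rho$ has exactly two children in $S|_A$, a leaf $z$ and an internal vertex $w$, we have $\tau_S(z,A)=2t_\rho-t_w-h_z$.

The coefficients of $h_x$ in the $B_i$ give the label of each ancient $x$. The coefficients of $t_\rho$ give the label of an exceptional leaf $z$. Subtract the contributions of all these leaves. The coefficient of $t_v$ in $B_i$ now counts the remaining extant children of $v$ with label $i$. A vertex of $S|_A$ with more than one extant child is major, so it has exactly two children, which form a cherry. Their labels can be exchanged by a move. ∎

## 5. Main results

Let $W_1$ be the affine space of tensors in $W$ whose entries sum to 1.

**Lemma 6.** *Consider finitely many species trees with the same skeleton, each with a distribution of binary gene trees satisfying (C1)–(C3). Let $\mu_j$ be a rate function for the $j$th tree, and $S_j$ the rescaled tree of Lemma 4. Suppose that for some $\lambda\in\Lambda$ the numbers $\kappa_{S_j}(\omega)$, for active representatives $\omega$, are distinct and in the same order for every $j$.*

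*Then $W_1$ has a nonempty open subset whose points are pattern distributions on every one of the trees. On the $j$th tree each arises from at most $\dim W$ classes, all with rate function $\mu_j$ and positive off-diagonal rates.*

*Proof.* Let $C_j\subset W$ be the convex cone generated by the distributions of such classes. We check the hypothesis of Lemma 3(a). Take finitely many admissible functionals with sum zero. By Lemma 2, each splits as
$$\psi=\psi^0+\psi^1+\psi^2+\psi^{\ge3}$$
according to the size of the support. The splitting does not depend on $\varepsilon$, and the parts of each kind sum to zero.

Evaluate each $\psi$ at the distributions $P^{\alpha,\delta}$ in a cone on which it is nonnegative. The part $\psi^0$ is a constant times the total mass. Letting $\delta\to0$ shows that this constant is nonnegative. The constants sum to zero, so every $\psi^0$ vanishes.

Write $\psi^1(P)=\sum_{m\ge1}a_mP_x(m)$, where $P_x$ is the common one-taxon marginal. Divide by $\delta$, let $\delta\to0$, and then let $\alpha\to\infty$. Lemma 4 gives $a\cdot\varepsilon\ge0$ for all $\varepsilon\in U$. These numbers sum to zero over our functionals, so each $a\cdot\varepsilon$ vanishes on $U$. Thus every $\psi^1$ is zero.

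Now fix $\varepsilon\in U$, and let $a_\omega$ be the coefficient of $\hat P(\omega)$ in $\psi$. Dividing by $\delta$ and letting $\delta\to0$ gives
$$\sum_{\omega\text{ active}}a_\omega q_\omega(\alpha)\ge0\qquad\text{for all }\alpha>0.$$
By Lemmas 3(b) and 4, the vector of active coefficients is lexicographically nonnegative. The order is the same for all our functionals, so all these vectors are zero. In particular every $\psi^{\ge3}$ vanishes.

Finally, the part of $\psi^2$ with a representative support $\{x,y\}$ has the form $\sum_{m,m'\ge1}H_{mm'}F_{xy}(m,m')$, with $H$ symmetric and independent of $\varepsilon$. By orthonormality, its coefficient at the labeling $\omega_x=\omega_y=1$ is $u^THu$, where
$$u_m=\varepsilon_m\varphi_1(m)=\sqrt{\varepsilon_m/r}.$$
That labeling is active, so $u^THu=0$ for all $\varepsilon\in U$. These $u$ fill an open set, so $H=0$.

Lemma 3(a) now gives a common interior point of the cones, which we scale to lie in $W_1$. Carathéodory's theorem bounds the number of classes. ∎

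**Theorem 7.** *Let $\theta_1,\dots,\theta_J\in\Theta$, with arbitrary population functions. Suppose one of the following holds.*

*(a) They have the same topology, and order its vertices by age in the same way.*

*(b) They have the same skeleton, and all their speciations are older than all leaves. Moreover, there is one linear order on the internal vertices of $\sigma^\circ$ such that, in each $\theta_j$, internal vertices with different images in $\sigma^\circ$ have their ages in that order.*

*Then $\mathcal M(\theta_1)\cap\dots\cap\mathcal M(\theta_J)$ contains a nonempty open subset of $W_1$. Its points arise on each $\theta_j$ from at most $\dim W\le k^n$ classes with positive off-diagonal rates.*

*Proof.* A piecewise constant rate function can rescale the gaps between consecutive ages to any positive values.

In case (a), choose $\mu_j$ so that every $S_j$ is the same generic dating of $\sigma$, up to a translation of time. Lemmas 5 and 6 then apply.

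In case (b), choose a generic dating $S^\circ$ of $\sigma^\circ$ with its leaves in the order of the $h_x$, followed by its internal vertices in the given order. Choose $\lambda$ for $S^\circ$ by Lemma 5. For any $\eta>0$ we can choose $\mu_j$ so that, up to translation, $S_j$ has the leaf ages of $S^\circ$ and each internal vertex is within $\eta$ of its image.

As $\eta\to0$, the path lengths of $S_j$ converge to those of $S^\circ$, so $\kappa_{S_j}(\omega)\to\kappa_{S^\circ}(\omega)$. For small $\eta$ the hypothesis of Lemma 6 holds. ∎

*Remark 1.* If all leaf ages are distinct, $\sigma^\circ$ is a star. Then (b) covers any finite subset of $\Theta$ whose speciations precede the oldest sample, such as one tree of each of the $(2n-3)!!$ topologies. The differences among the leaf ages may be arbitrarily small.

For another example, let $a,b$ be extant and $y,z$ ancient. The trees
$$(((a,y),z),b),\qquad(((a,z),y),b),\qquad((a,(y,z)),b)$$
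share an open set of distributions, for any speciation times older than the samples and any populations.

*Remark 2.* The ambiguity also occurs with rates constant in time. In (a) we may take $\mu_j=1$ if the trees have the same generic ages and differ only in their populations. In (b) we may do so if $S^\circ$ has the actual leaf ages and the speciation times are close enough to those of $S^\circ$.

**Theorem 8.** *Fix leaf ages as in Section 2.1. For a function $f$ on $\Theta$, the following are equivalent under the mixture of coalescent mixtures model.*

1. *$f$ is identifiable from site patterns.*
2. *$f$ is identifiable from log-det distances.*
3. *$f(\theta)$ depends only on the skeleton of $\theta$.*

*Proof.* Lemma 1 shows that 3 implies 2, and clearly 2 implies 1. Assume 1. By Theorem 7(a), $f$ depends only on $\sigma$ and the order of its vertices by age. We show first that the order does not matter.

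Form a partially ordered set whose elements are the internal vertices and the distinct leaf ages. Its relations are generated by ancestry and by the order of the leaf ages. The possible orders by age are its linear extensions. Any two of these are joined by exchanges of adjacent incomparable elements, so consider one such exchange.

At least one of the two elements is an internal vertex $v$. Start from a dating in which $v$ is the older of the two. Obtain the other order by lowering the age of $v$ from $t_v$ to a time $t'$ just below the other element. The children of $v$ remain strictly younger than $t'$.

Define $\theta_R$ and $\theta'_R$ on these two datings, with population size 1 everywhere except during $[t',t_v]$. In that interval, give size $R$ to the two edges below $v$ in $\theta_R$, and to the edge above $v$ in $\theta_R'$.

As $R\to\infty$, both gene tree distributions converge in total variation to the same limit. It is the coalescent on the first dating, with coalescence suspended in the two edges below $v$ during $[t',t_v]$. This limit satisfies (C1) and (C3). It also satisfies (C2), because the suspension begins strictly above the children of $v$.

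By Lemmas 5 and 6, applied to this one tree with a suitable rate function, there are $\dim W$ classes whose limiting pattern distributions form a basis of $W$. Let $P$ be their average. For large $R$, the same classes on $\theta_R$ give a nearby basis of $W$, in which $P$ still has positive coordinates. These coordinates sum to 1, so $P\in\mathcal M(\theta_R)$. Likewise $P\in\mathcal M(\theta'_R)$, and so $f(\theta_R)=f(\theta'_R)$.

Thus $f$ depends only on $\sigma$. Two topologies with the same skeleton can be dated to satisfy Theorem 7(b), by placing their internal vertices close to those of one dating of $\sigma^\circ$ with all speciations older than all leaves. Hence $f$ depends only on the skeleton. ∎

## 6. Four taxa with constant rates and population size

We now let the leaf ages be arbitrary and unknown, and restrict the model in other ways. There are four taxa, every class has $\mu=1$, and the whole tree has one constant, unknown population size $N$. In [2, Section 7] an example of this kind shows that log-det distances can violate the 4-point condition.

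Reading the distances only through their order, as in ordinal quartet methods [8], gives a sharp result.

**Theorem 9.** *In this restricted model, let $\theta$ have unrooted topology $ab|cd$.*

*(a) Suppose the closed internal edge of the unrooted tree contains the midpoint of some path between two leaves. Then no mixture on $\theta$ has the same log-det distances as a mixture on a tree with another unrooted topology.*

*(b) Suppose it contains no such midpoint, the six path lengths are distinct, and $k=4$. Then some mixture on $\theta$ has the same site pattern distribution as mixtures on trees with each of the other two unrooted topologies and the same $N$.*

*Proof.* Write $\tau_x$ for the pendant edge lengths, $\tau_0>0$ for the internal edge length, and $d_{xy}$ for the path lengths.

(a) For every pair, the delay to coalescence above the MRCA is exponential with mean $N$. So (1) becomes
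$$F_{xy}=\sum_i\frac{e^{-\nu_id_{xy}}}{1+2N\nu_i}\,v_iv_i^T.$$
By the determinant inequality, $d_{LD}(x,y)$ is a strictly increasing function of $d_{xy}$ for any mixture. A tree with the same log-det distances therefore has path lengths $d'_{xy}$ in the same order, with the same ties.

Suppose the midpoint belongs to a path crossing the internal edge, say from $a$ to $c$. Then $|\tau_a-\tau_c|\le\tau_0$. Hence $d_{ab}\le d_{bc}$ and $d_{cd}\le d_{ad}$, with at least one inequality strict. It follows that $d'_{ab}+d'_{cd}<d'_{ad}+d'_{bc}$.

Otherwise the midpoint belongs to a path within a cherry, say from $a$ to $b$. Then $\tau_a=\tau_b$, so $d_{ac}=d_{bc}$ and $d_{ad}=d_{bd}$. It follows that $d'_{ac}+d'_{bd}=d'_{ad}+d'_{bc}$. In both cases the 4-point condition for $d'$ forces the topology $ab|cd$.

(b) For $A\subseteq X$ of even size, let $D_A$ be the total length of the edges that separate $A$ into two odd parts. Thus $D_\emptyset=0$ and $D_{\{x,y\}}=d_{xy}$, while $D_X=\sum_x\tau_x$ is the least of the three sums in the 4-point condition.

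By hypothesis, $|\tau_x-\tau_y|>\tau_0$ for all $x\in\{a,b\}$ and $y\in\{c,d\}$. We claim that shrinking $\tau_0$ to zero preserves the order of the eight numbers $D_A$. Each difference of two path lengths either does not involve $\tau_0$, or is $\pm(\tau_x-\tau_y)\pm\tau_0$ for such a pair $x,y$. Also $D_X$ is strictly largest throughout, since $\tau_0<\tau_x+\tau_y$ for these pairs. This proves the claim.

The eight numbers are therefore distinct on the resulting star tree. Resolve that star in each of the other two ways with a sufficiently short edge, and root the new trees inside any edge. All three trees then order the $D_A$ alike.

Identify the bases with $\mathbb Z_2\times\mathbb Z_2$. Let $Q$ be the Kimura 3-parameter matrix that adds $(1,0)$, $(0,1)$, and $(1,1)$ at rates $\beta_1,\beta_2,\beta_3>0$. For $A,B\subseteq X$, let $q_{A,B}$ be the expectation of $(-1)^Y$, where $Y$ is the sum of the first coordinates of the bases in $A$ and the second coordinates of those in $B$. These Fourier coordinates determine the distribution, and vanish unless $|A|$ and $|B|$ are even.

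For even sets and the class $\alpha Q$, counting the substitutions that change the sign gives
$$q_{A,B}(\alpha)=\mathbb E\exp\Big(-2\alpha\big(\beta_1D_A(G)+\beta_2D_B(G)+\beta_3D_{A\triangle B}(G)\big)\Big),$$
where $G$ is the gene tree. Each $D_A$ is a continuous nondecreasing function of the path lengths. By (C1) and (C2), the decay exponent of $q_{A,B}$ is found by replacing $G$ with the species tree.

Take $\beta_2/\beta_1$ and $\beta_3/\beta_2$ small. The 64 exponents are then distinct and ordered lexicographically by $(D_A,D_B)$, in the same way for all three trees. Lemma 3 gives a common interior point of the three cones generated by these curves in $\mathbb R^{64}$. Scaling it so that $q_{\emptyset,\emptyset}=1$ gives the required distribution. ∎

*Remark 3.* The example in [2, Section 7] has $\tau_b=\tau_c$, so part (a) applies. Within the restricted model, its topology is determined by the order of the log-det distances under every mixture, even when their 4-point sums favor the wrong tree.

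## 7. Discussion

For the sampling schemes of Theorem 8, the full pattern distribution identifies exactly what the log-det distances do. In the ultrametric case, the conclusion of [2] cannot be strengthened to include edge lengths in coalescent units, population sizes, or any part of the order of speciations not implied by the topology. When taxa leave the contemporaneous group, each remains placed on the tree of that group, but relationships among those attaching to one edge are lost.

These are worst-case statements, though they are not confined to a set of measure zero. Since the overlap in Theorem 7 is open, it is reached by a nonempty open set of weights and rate matrices once there are $\dim W$ classes. However, that number can be exponential in $n$, and our proof uses very unequal base frequencies and very high rates. How the picture changes when these are bounded is not settled here.

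Nor do we treat two or more sampling times that are each shared by several taxa. The proof of Lemma 1 still recovers every triple containing a contemporaneous pair, but Lemma 5 can fail. We do not know whether site patterns then identify more than log-det distances.

Finally, the obstruction concerns methods that discard linkage. Suppose $a,b$ are contemporaneous, and let $Z$ be the indicator that $a$ and $c$ agree at a site, minus the indicator that $b$ and $c$ agree. For two sites sharing a gene tree and a class,
$$\mathbb E[Z_1Z_2]=\mathbb E\big[\mathbb E[Z\mid G,\text{class}]^2\big].$$
This is zero if all gene trees display $ab|c$, and positive under incomplete lineage sorting. Two linked sites thus always separate these two situations. Single sites need not, since Lemma 6 also applies when every gene tree equals the species tree.
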